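# The Price of Partitioning in Multiprocessor Real-Time Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent sporadic tasks can be bound to processors at the cost of a constant speedup, and many multiprocessor locking protocols rely on such a binding. This paper shows that the cost is no longer constant when tasks share resources. We consider preemptive scheduling of sequential tasks on $M$ identical processors, where a task may have any number of non-nested critical sections.

For constrained-deadline sporadic tasks, optimal partitioned scheduling can need a speedup of $\Omega(M/\log M)$ to match semi-partitioned scheduling, in which every critical or non-critical section has a fixed processor. Optimal semi-partitioned scheduling can in turn need a speedup of $\Omega(M/\log M)$ to match global scheduling. Both bounds are tight up to the logarithmic factor. For implicit deadlines, the gap between partitioned and global scheduling is $\Omega(M^{1/4}/\log M)$. For frame-based tasks, this gap is exactly the expected maximum load of $M$ balls thrown into $M$ bins. The lower bounds apply to offline schedules and need no complexity assumption. They use task sets whose size is at least exponential in $M$.

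## 1 Introduction

Real-time tasks that share data protect it by critical sections, which must be executed under mutual exclusion. On a multiprocessor, the designer must also decide where each piece of a task may run. *Partitioned* scheduling fixes one processor per task and underlies protocols such as the MPCP [15] and the MSRP [9]. *Semi-partitioned* scheduling fixes one processor per critical or non-critical section, as in the DPCP [16] and resource-oriented partitioned (ROP) scheduling [12]. *Global* scheduling fixes nothing in advance.

Without shared resources, this decision affects the required processor speed by a constant factor only. Partitioned scheduling of sporadic tasks has a speedup factor of at most $3-\frac1M$ with respect to optimal global scheduling [5]. For independent jobs with deadlines, Megow and Zondervan [14] recently showed that $2M-1$ processors without migration can replace $M$ processors with migration.

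With shared resources, constant speedup factors are known in restricted models. If a job has at most one critical section, ROP scheduling achieves $11-\frac{6}{M+1}$ [12], and release enforcement gives $6$ [19]. Brandenburg's survey [2] points out how restrictive the assumptions of such results are. The lower bounds of Brandenburg and Anderson [3] concern priority-inversion blocking, and those of Agrawal et al. [1] concern non-clairvoyant schedulers. Neither compares the best schedules of two paradigms.

Chen, von der Brüggen, Shi, and Ueter [7] listed this comparison among the unsolved fundamental questions of multiprocessor synchronization. In their experiments with frame-based tasks and one critical section per task, partitioned schedules performed worse than semi-partitioned ones. They attributed this mainly to the limited understanding of $P|prec,tied|C_{\max}$, the problem of scheduling a dependency graph when each task is tied to a processor. Later work gave heuristics for tied tasks [18] and extended the dependency graph approach to multiple critical sections [6]. The hardness results in [6, 7] concern the computation of good schedules and do not separate the paradigms. Two questions therefore remain:

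- *Can a sufficiently good assignment and locking protocol always bring partitioned scheduling within a constant speedup of global scheduling?*
- *If not, is it enough to add processors, or to move critical sections to designated processors?*

We answer both negatively for sporadic tasks with arbitrarily many critical sections.

**Contribution:** All results concern preemptive scheduling of sequential tasks with any number of non-nested critical sections.

- For constrained-deadline sporadic tasks, the gap between partitioned and semi-partitioned scheduling is $\Omega(M/\log M)$. So is the gap between semi-partitioned and global scheduling (Theorem 3). Both bounds hold even if the weaker paradigm receives any prescribed number of processors. Since one processor of speed $M$ always suffices, they are tight up to a factor $O(\log M)$.
- For implicit-deadline sporadic tasks, the gap between partitioned and global scheduling is $\Omega(M^{1/4}/\log M)$ (Theorem 4).
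- For frame-based tasks, we determine the gap between partitioned and global scheduling for every $M$. It is the expected maximum load $\beta(M)\sim\ln M/\ln\ln M$ of $M$ balls in $M$ bins (Theorem 2). The upper bound is constructive and gives a $(2-\frac1M)\beta(M)$-approximation for partitioned preemptive scheduling of a dependency graph (Corollary 2).

To our knowledge, no superconstant gap was known in these models. Our constructions use two earlier ideas. The first is that sequences of operations with very different lengths can hardly overlap. It is due to Feige and Scheideler [8], and was developed by Mastrolilli and Svensson [13], who enforce conflicts through operations of negligible length. The second is the use of geometrically increasing deadlines, as in Chen's lower bound for federated scheduling [4]. The main new ingredient is a *witness*, a task that is tailored to one processor assignment and can hardly progress under it.

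## 2 System Model

### 2.1 Task Model

A task has a minimum inter-arrival time, or period, $T$ and a relative deadline $D\le T$. Each of its jobs executes the same finite sequence of *subjobs*, in order and never in parallel. A subjob has an exact positive execution time. It is either a non-critical section or a critical section guarded by one binary semaphore. Critical sections are not nested, but may directly follow one another. All parameters are rational.

A *sporadic* task may release jobs at any times that are at least $T$ apart. Deadlines are *constrained* in general, and *implicit* if $D=T$ for every task. In the *synchronous periodic* arrival sequence, every task releases jobs at $0,T,2T,\ldots$.

In a *frame-based* system, all tasks have the same $T$ and $D$, and only this arrival sequence occurs. It then suffices to schedule one job per task and to consider the makespan.

### 2.2 Scheduling Strategies

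Schedules are preemptive, with finitely many preemptions in any bounded interval. The *span* of a subjob is the open interval between its start and its completion. A preempted critical section keeps its semaphore. Hence, two critical sections guarded by the same semaphore must have disjoint spans.

A *global* schedule has no further restriction. A *semi-partitioned* schedule follows an *assignment*, which maps each subjob of each task to a processor and is the same for all jobs of the task. A *partitioned* schedule follows an assignment that maps all subjobs of a task to one processor. We call such an assignment a *partition*. A protocol that migrates lock holders at run time counts as global.

We place no restriction on priorities, on the order in which semaphores are granted, or on deliberate idling.

### 2.3 Approximation Metrics

A task set is *feasible* under global scheduling if every legal arrival sequence has a schedule that meets all deadlines. Under the other two paradigms, one assignment must serve all arrival sequences.

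**Definition 1.** The *gap* between paradigms X and Y is the infimum of the speeds $s$ such that every task set feasible under Y on $M$ unit-speed processors is feasible under X on $M$ processors of speed $s$.

For frame-based tasks, the gap is the supremum of the ratio of the two optimal makespans.

Given a partition and a set $A$ of tasks, let $\lambda(A)$ be the largest number of tasks of $A$ on one processor. Cut a global unit-speed schedule into *slices* whenever a subjob starts, stops, or resumes. Let $A(I)$ be the set of at most $M$ tasks executed in slice $I$.

**Lemma 1.** *Replace each slice $I$, in order, by an interval of length at least $\lambda(A(I))|I|/s$. In this interval, let each processor perform the work that its tasks performed in $I$, one task after another at speed $s$. The result is a partitioned schedule. If one subjob originally completed no later than another started, it still does.*

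*Proof.* The work fits by the definition of $\lambda$. If one subjob completes no later than another starts, all slices of the first precede all slices of the second. Their order is therefore preserved. This covers both mutual exclusion and the order within a job. ∎

**Corollary 1.** *A task set that is feasible under global scheduling on $M$ unit-speed processors is feasible on one processor of speed $M$. Thus, every gap is at most $M$.*

*Proof.* For $s=M$, each slice can keep its place in time. ∎

## 3 Frame-Based Tasks

Throw $M$ balls independently and uniformly into $M$ bins, and let $\beta(M)$ be the expected number of balls in the fullest bin. For example, $\beta(2)=\frac32$, $\beta(3)=\frac{17}{9}$, and $\beta(4)=\frac{17}{8}$. It is known that $\beta(M)=(1+o(1))\ln M/\ln\ln M$ [10].

### 3.1 Algorithm to Construct a Partition

**Theorem 1.** *A global schedule of a frame-based task set with makespan $C$ can be converted into a partitioned preemptive schedule with makespan at most $\beta(M)C$. The conversion is deterministic and takes time polynomial in $M$ and the size of the schedule.*

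*Proof.* Assign the tasks independently and uniformly to the processors. Since $|A(I)|\le M$, we have $\mathbb E[\lambda(A(I))]\le\beta(M)$. The schedule of Lemma 1 with $s=1$ therefore has expected makespan
$$\sum_I |I|\,\mathbb E[\lambda(A(I))]\le\beta(M)C.$$

To remove the randomness, assign one task at a time so as to minimize the conditional expectation. Suppose that $l_m$ tasks of $A(I)$ are already on processor $m$, and that $u$ are unassigned. Then $\Pr[\lambda(A(I))\le h]$ is $u!/M^u$ times the coefficient of $y^u$ in
$$\prod_{m=1}^M\ \sum_{i=0}^{h-l_m}\frac{y^i}{i!}.$$
Hence, all conditional expectations can be computed in polynomial time. ∎

A *dependency graph* is a directed acyclic graph on the subjobs in which each task forms a chain.

**Corollary 2.** *Partitioned preemptive scheduling of a dependency graph, i.e., $P|prec,prmp,tied|C_{\max}$ as in [7], has a polynomial-time $(2-\frac1M)\beta(M)$-approximation.*

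*Proof.* Let $W$ be the total work and $len(G)$ the critical path length. A list schedule has makespan at most $\frac WM+(1-\frac1M)len(G)$ [11]. Both $\frac WM$ and $len(G)$ are lower bounds on the optimum. Apply Theorem 1, which preserves precedence constraints by Lemma 1. ∎

### 3.2 Lower Bound

The factor $\beta(M)$ cannot be improved, even if the critical sections may be reordered.

**Theorem 2.** *For frame-based tasks and every $M\ge2$, the gap between partitioned and global scheduling is exactly $\beta(M)$. The same holds for the gap between partitioned and semi-partitioned scheduling.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, take $N\ge M$ tasks, $M$ semaphores, and an integer $F\ge2$. Let $A_1,\ldots,A_Q$ be all sets of $M$ tasks.

A task executes one *phase* $q$ for each set $A_q$ that contains it, in increasing order of $q$. Phase $q$ of the $i$-th member of $A_q$ consists of $MF^q$ critical sections of length $1/(MF^q)$. The $h$-th of them is guarded by semaphore $(h+i)\bmod M$.

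The members of $A_q$ can execute phase $q$ simultaneously in one time unit. With one processor per semaphore, this gives a semi-partitioned schedule with makespan $Q$.

Now consider any partitioned schedule. Call a critical section *dirty* if its span meets the span of a critical section of an earlier phase, and *clean* otherwise. The phases before $q$ have at most $2M^2F^{q-1}$ critical sections.

Fix one of them and a member of $A_q$. The phase-$q$ sections of this member that it meets are consecutive, and none uses its semaphore. There are thus fewer than $M$ of them. The dirty work of phase $q$ is therefore at most
$$2M^2F^{q-1}\cdot M\cdot M\cdot\frac{1}{MF^q}=\frac{2M^3}{F}.$$
Some processor has $\lambda(A_q)$ units of phase-$q$ work, and clean sections of different phases have disjoint spans. So the makespan is at least $\sum_q\bigl(\lambda(A_q)-2M^3/F\bigr)$.

To bound this sum, draw $M$ tasks independently and uniformly, and count the draws on each processor. The counts are multinomial. By Rinott's theorem [17], the expectation of a Schur-convex function of a multinomial vector is Schur-convex in the cell probabilities. In particular, the expected maximum count is smallest for equal probabilities, so it is at least $\beta(M)$.

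The draws are distinct with probability at least $1-M^2/N$, and in that case they form a uniformly random set $A_q$. Since the maximum count never exceeds $M$,
$$\frac1Q\sum_q\lambda(A_q)\ge\beta(M)-\frac{M^3}{N}.$$
The ratio of the makespans is thus at least $\beta(M)-M^3/N-2M^3/F$. Let $N$ and $F$ tend to infinity. ∎

## 4 A Construction for Sporadic Tasks

This section builds task sets that can be scheduled at speed $4$. Sections 5 and 6 show that no assignment of the weaker paradigm can schedule them at speed $S$.

The idea is as follows. Tasks with short periods, called workers, alternate between blocks, which can hardly overlap, and bursts, which can run in parallel. A witness repeatedly locks their semaphores for a very short time, leaving out only a few in a fixed pattern. If the workers ignore the pattern, their blocks delay the witness. If they follow it, their bursts must be executed group by group. We choose the groups so that the given assignment serializes these bursts, and the witness is delayed again. Either way, it loses a fraction $\Omega(1/S)$ of its time. The losses multiply over levels of workers with widely separated periods.

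### 4.1 Workers and Observers

The parameters are positive integers $S,L,n,c,k$ and an integer $H\ge0$ with
$$k\ge8S+8,\qquad L\ge160\,S\ln(6S).\tag{1}$$
We set
$$x=2L,\quad B=8n,\quad a=12kB^n,\quad R=5nka,\quad P_j=R^j,\quad J=L+H.$$

A *probe* of a semaphore is a critical section of length $\eta$ guarded by it. Here, $1/\eta$ is the total number of probes in all tasks of the final task set. This number will not depend on $\eta$.

For each *level* $j=1,\ldots,L$ and each *type* $i=1,\ldots,n$, there are $c$ **workers** with $D=T=P_j$. Such a worker $\tau$ owns the semaphores $\sigma(\tau,0),\ldots,\sigma(\tau,k)$. Its job consists of block $1$, burst $1$, block $2$, burst $2$, and so on up to burst $k$:

- *Block $r$* consists of $B^i$ *main sections*, each of length $aP_{j-1}/B^i$ and guarded by $\sigma(\tau,r)$. After each main section, $\tau$ probes every $\sigma(\tau',r')$ for which $r'\ge1$ and $\tau'$ is a level-$j$ worker of type less than $i$.
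- *Burst $r$* is one critical section of length $aP_{j-1}$, guarded by $\sigma(\tau,0)$.

For each level $j=L+1,\ldots,J$, there is one **observer** with $D=T=P_j$. It owns three semaphores. Its job consists of three critical sections of length $P_j/3$, one for each of them. Observers are needed only for implicit deadlines.

### 4.2 Plans and Tables

**Definition 2.** A *plan* specifies the following for each level $j\le L$:

- An ordered list of disjoint non-empty *groups* of level-$j$ workers. Their members are called *selected*. The number of selected workers of the level is between $n/2$ and $n$.
- A value $\varphi(\tau,r)\in\{1,\ldots,x\}$ for each selected worker $\tau$ and each $r=1,\ldots,k$.

Let $\ell(g,r)$ be the largest number of members of group $g$ with the same value $\varphi(\cdot,r)$. On each level, we require
$$\sum_{g}\sum_{r=1}^k\ell(g,r)\le\frac{2nk}{x}.\tag{2}$$

Each plan has a *table* of $P_J$ *slots*. In a slot, a processor performs at most one unit of work. Probes are ignored until Lemma 3. The table uses $c$ processors per worker level, one per observer, $x$ *burst processors*, and one processor for witnesses. The total is
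$$M_0=Lc+H+2L+1.$$

Divide the table into consecutive *level-$j$ laps* of $P_j$ slots. Every level-$j$ lap executes one job of each level-$j$ task, always in the same way.

For $j>L$, the observer executes one critical section in each third of the lap.

For $j\le L$, the lap consists of $R$ laps of level $j-1$, which we call *units*. It begins with the *stages* $(g,r)$, ordered first by group and then by $r$. Stage $(g,r)$ has two parts:

1. The members of $g$ execute block $r$ one after another on the first processor of level $j$. Each takes $a$ units.
2. There follow $\ell(g,r)$ *burst steps* of $2a$ units each. Every member of $g$ is given one step, and members with the same value $\varphi(\cdot,r)$ are given different steps. Member $\tau$ executes burst $r$ on burst processor $\varphi(\tau,r)$. It uses the first $aP_{j-1}$ slots of its step that lie in no burst step of a lower level.

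After the last stage, the unselected workers are executed one type at a time. Those of one type run their whole jobs in parallel on the $c$ processors of the level, which takes $2ka$ units.

A slot is *free* if it lies in no burst step of any level.

**Lemma 2.** *The table is well defined. For $j\le L$, a level-$j$ lap has either no free slot or at least $P_j/2$ free slots. For $j>L$, each third of a level-$j$ lap has at least $P_j/6$ free slots. The whole table has at least $P_J/2$ free slots.*

*Proof.* Let $j\le L$. By (2), the burst steps of level $j$ take at most $4nka/x\le R/x$ units per lap. Since $x\ge2$, the lap needs at most $nka+4nka/x+2nka\le R$ units.

The burst steps of levels $1,\ldots,j$ cover at most a fraction $j/x\le\frac12$ of each level-$j$ lap. Applied to level $j-1$, this shows that every level-$j$ burst finds enough slots in its step. Bursts of different levels never use the burst processors in the same slot.

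A burst step of a level above $j$ is a union of level-$j$ laps, which gives the claim for $j\le L$. In particular, at least half of every level-$L$ lap is free. The remaining claims follow because $R$ is divisible by $3$. ∎

### 4.3 Witnesses

Fix a plan. If a slot lies in stage $(g,r)$, the semaphores $\sigma(\tau,r)$ with $\tau\in g$ are *open* in that slot. The semaphore used by each observer in the slot is also open. No other semaphore is open.

Each free slot defines a *tick*. The tick consists of a non-critical section of length $1$, followed by a probe of every semaphore that is owned by a selected worker or an observer and is not open in the slot. The *script* of the plan is the sequence of all its ticks in slot order.

A **witness** of the plan is a task whose job consists of one or more copies of the script. We say that a tick belongs to the stages and laps that contain its slot. Laps in different copies are regarded as different.

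**Lemma 3.** *Consider $M_0$ processors of speed $4$, and divide time into epochs of length $P_J/2$. An online scheduler can choose any plan at the start of each epoch and execute one copy of its script in that epoch, while meeting all deadlines of sporadically arriving workers and observers.*

*Proof.* The scheduler follows the table of the chosen plan, with slots of length $\frac12$. In the first half of a slot, each processor performs its unit of work. If the slot is free, the witness processor executes the non-critical section of its tick. In the second half, all probes that directly follow a just-completed subjob are executed one after another on the witness processor. Their total length is at most $1$, so they fit.

No probed semaphore is held at that moment. A worker probes only semaphores of main sections of other types on its own level, and no such section is in progress. A selected worker $\tau\in g$ holds $\sigma(\tau,0)$ only within burst steps, and holds $\sigma(\tau,r)$ for $r\ge1$ only within stage $(g,r)$. Hence, a tick probes no held semaphore of a selected worker. By definition, it probes no held semaphore of an observer. No semaphore is held across the end of an epoch.

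A level-$j$ job is served in the first level-$j$ lap that starts at or after its arrival. Such a lap lasts $P_j/2$. The job therefore meets its deadline, and different jobs of a task use different laps. Table entries without a job stay idle. ∎

## 5 Progress of a Witness under a Fixed Assignment

**Definition 3.** A plan *matches* an assignment if the following hold on every level $j\le L$:

- (A1) For every group $g$ and every $r$, burst $r$ is assigned to the same processor for all members of $g$.
- (A2) Any two distinct selected workers of the same type have all their subjobs on one common processor.

Throughout this section, we fix an assignment to any number of processors of speed $S$, a plan that matches it, and a schedule that follows it. We assume synchronous periodic arrivals, and that all workers and observers meet their deadlines. We study a job of a witness of this plan that is released at time $0$.

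A *level-$j$ window* is an interval $(hP_j,(h+1)P_j]$ with integer $h\ge0$. It contains the spans of exactly one job of each level-$j$ task. Completions of ticks are at least $1/S$ apart, so at most $SP_j$ of them lie in such a window.

The *position* at time $t$ is the first tick that is not completed by time $t$, or the last tick if all are completed. Consider a critical section of a worker or an observer. Its span is *blocking* if its semaphore is probed by every tick that is the position at some time in the span.

**Lemma 4.** *At most one tick is completed within a blocking span.*

*Proof.* Otherwise, two consecutive ticks are completed in the span, at times $t_1<t_2$. The second is the position at $t_1$ and is executed within $[t_1,t_2]$. It thus probes the semaphore while the semaphore is held. ∎

Let $\gamma=\frac1{160S}$ and $m=nkB^n$.

**Lemma 5.** *For $1\le j\le L$, every level-$j$ window contains a family of at most $m$ blocking spans whose union has length at least $2\gamma P_j$.*

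*Proof.* Consider the jobs of the $\nu$ selected level-$j$ workers in the window. Write $b=aP_{j-1}$. This is the work of one burst, and also of the main sections of one block. Since $\nu\ge n/2$, it suffices to obtain a union of length
$$\frac{\nu kb}{8S}\ \ge\ \frac{P_j}{80S}=2\gamma P_j .$$

Let $\tau$ be a member of group $g$. Call its block $r$ *aligned* if the position belongs to stage $(g,r)$ at some time in the span of one of its main sections. In that case, fix such a time $t(\tau,r)$. If the block is not aligned, the spans of all its main sections are blocking. Let $u$ be the total number of blocks that are not aligned.

**Case 1: $u\le\nu k/4$.** For $r<k$, call burst $r$ of $\tau$ *pinned* if blocks $r$ and $r+1$ are aligned and the positions at $t(\tau,r)$ and $t(\tau,r+1)$ belong to the same level-$j$ lap.

At most $SP_j$ ticks are completed in the window. By Lemma 2, the positions in the window therefore belong to at most $2S+2$ level-$j$ laps. The position never moves backwards, so a change of lap prevents at most $2S+1$ bursts per worker from being pinned. A block that is not aligned prevents at most two. By (1), the number of pinned bursts is at least
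$$\nu(k-1)-\nu(2S+1)-2u\ \ge\ \nu k/4 .$$

The span of a pinned burst lies between $t(\tau,r)$ and $t(\tau,r+1)$. Stages $(g,r)$ and $(g,r+1)$ are adjacent in the lap, so the position belongs to one of them throughout this span.

A tick belongs to at most one stage of level $j$. Hence, all pinned bursts that are executed at the same time come from one group and have at most two different indices. By (A1), they occupy at most two processors. Their total work is at least $\nu kb/4$, so the union of their spans has length at least $\nu kb/(8S)$.

These spans are blocking, because $\sigma(\tau,0)$ is never open. There are at most $nk\le m$ of them.

**Case 2: $u>\nu k/4$.** Call a main section of a selected worker *dirty* if its span meets that of a main section of a selected level-$j$ worker of smaller type. Otherwise, call it *clean*.

Let $\tau$ have type $i$. The selected workers of smaller types have at most $nkB^{i-1}$ main sections in the window. Each of them meets at most one main section of $\tau$, because $\tau$ probes its semaphore between any two of its own main sections. The dirty work of $\tau$ is therefore at most
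$$nkB^{i-1}\cdot\frac{b}{B^i}=\frac{kb}{8}.$$

Thus, the clean main sections of the blocks that are not aligned have total work at least $ub-\nu kb/8\ge\nu kb/8$. No two of them are executed simultaneously. For different types, this follows from cleanness. For equal types, they belong to the same job or, by (A2), share a processor.

Their spans are blocking, and their union has length at least $\nu kb/(8S)$. There are at most $nkB^n=m$ of them. ∎

We now show that the losses on different levels multiply. Once the workers have slowed the witness down, it can no longer keep pace with the observers, and each observer causes a further loss.

**Lemma 6.** *At most $\frac16P_J\,e^{-\gamma H}$ ticks are completed in any level-$J$ window.*

*Proof.* Let $w_j=SP_j(1-\gamma)^j$, and note that $w_j\ge1$. By (1),
$$w_j\le\tfrac16P_j\,e^{-\gamma(j-L)}\qquad\text{for } j\ge L.\tag{3}$$
We prove by induction that a level-$j$ window contains at most $w_j$ completions. This holds for $j=0$. Let $j\ge1$ and fix a level-$j$ window.

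We first show that the conclusion of Lemma 5 also holds if $j>L$. By induction and (3), the window contains at most $Rw_{j-1}\le P_j/6$ completions. Each third of a level-$j$ lap has at least $P_j/6$ ticks, so visiting three different thirds would require more than $P_j/6$ completions. The positions in the window therefore belong to at most two thirds.

Consequently, one of the three semaphores of the level-$j$ observer is probed by all these positions. The span of the corresponding critical section is blocking and has length at least $P_j/(3S)\ge2\gamma P_j$.

For every $j$, we thus have at most $m$ blocking spans whose union has length at least $2\gamma P_j$. The window consists of $R$ subwindows of level $j-1$, and at least $2\gamma R$ of them meet this union. At most $2m$ subwindows contain an endpoint of one of the spans. Hence, at least $2\gamma R-2m$ subwindows each lie inside one of the spans.

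By Lemma 4, these subwindows contain at most $m$ completions in total. Applying the induction hypothesis to the others, the window contains at most
$$m+(R-2\gamma R+2m)\,w_{j-1}\ \le\ (R-2\gamma R+3m)\,w_{j-1}$$
completions. Since $R=60km$ and $k\ge8S$, we have $3m\le\gamma R$. The bound is therefore at most $R(1-\gamma)w_{j-1}=w_j$.

The lemma follows from (3) with $j=J$. ∎

## 6 Lower Bounds for Sporadic Tasks

In both proofs below, we obtain a task set that is schedulable at speed $4$, while the weaker paradigm fails at speed $S$. Dividing all execution times by $4$ changes these speeds to $1$ and $S/4$. Failure at one speed implies failure at every lower speed.

### 6.1 Constrained Deadlines

**Theorem 3.** *Let $M$ be sufficiently large, let $M'\ge1$ be any integer, and let $s=\frac{M}{2000\ln M}$. For each of the following statements, there is a constrained-deadline sporadic task set with harmonic periods that satisfies it.*

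*(a) An online global scheduler meets all deadlines on $M$ unit-speed processors. No semi-partitioned schedule on $M'$ processors of speed $s$ meets all deadlines of the synchronous periodic arrival sequence.*

*(b) An online semi-partitioned scheduler meets all deadlines on $M$ unit-speed processors. No partitioned schedule on $M'$ processors of speed $s$ meets all deadlines of the synchronous periodic arrival sequence.*

*Proof.* Set
$$L=\left\lfloor\frac{M-1}{3}\right\rfloor,\qquad S=\left\lfloor\frac{L}{160\ln L}\right\rfloor,\qquad c=1,\qquad H=0.$$
Then $M_0\le M$. For large $M$, we have $L\ge160S\ln(6S)$ and $S/4\ge s$. Every plan below selects all workers, and (A2) is vacuous because $c=1$.

**Plans for (a).** Let $k=8S+8$ and $n=x(M')^k$. We create one plan for each assignment of the workers' subjobs to $M'$ processors. Two workers of a level belong to the same group if, for every $r$, their bursts $r$ are on the same processor. This gives (A1), with at most $(M')^k$ groups per level.

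Choose $\varphi$ to spread each group evenly over $\{1,\ldots,x\}$. Then $\ell(g,r)\le|g|/x+1$, and
$$\sum_{g,r}\ell(g,r)\le k\left(\frac nx+(M')^k\right)=\frac{2nk}{x}.$$

**Plans for (b).** Let $n=x^2M'$ and $k=(8S+8)x^n$. Here, all plans use the same $\varphi$. On each level, we let $\varphi(\cdot,r)$ run equally often through all $x^n$ maps from the workers to $\{1,\ldots,x\}$.

We create one plan for each partition of the workers among $M'$ processors. A group consists of all workers of one level on one processor, which gives (A1).

Fix a group $g$, and choose $r$ uniformly at random. Let $X_v$ be the number of members of $g$ with $\varphi(\cdot,r)=v$. Each $X_v$ is binomial with mean $|g|/x$ and variance at most $|g|/x$. Therefore,
$$\mathbb E[\ell(g,r)]\le\frac{|g|}{x}+\mathbb E\sqrt{\sum_{v}\Bigl(X_v-\frac{|g|}{x}\Bigr)^2}\le\frac{|g|}{x}+\sqrt{|g|}.$$
A level has at most $M'$ groups. By the Cauchy–Schwarz inequality,
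$$\sum_{g,r}\ell(g,r)\le k\left(\frac nx+\sqrt{M'n}\right)=\frac{2nk}{x}.$$

**The task set.** In either case, (1) and (2) hold. Number the plans $1,\ldots,Q$. For plan $q$, add a witness $\omega_q$ whose job consists of $2^q$ copies of the script. Its relative deadline is $D_q=2^{q+1}P_J$. All witnesses have period $D_Q$, so the periods are harmonic.

**Schedulability at speed $4$.** We use Lemma 3. In each epoch, the scheduler executes one script for the pending witness of smallest index. If no witness is pending, it uses any table.

We show by induction on $q$, and on the jobs of $\omega_q$, that all deadlines are met. Consider a job of $\omega_q$ that arrives at time $t$. The interval $[t,t+D_q]$ contains at least $4\cdot2^q-1$ whole epochs. Until the job finishes, each of them serves either this job or a witness $\omega_p$ with $p<q$.

A job of $\omega_p$ that is served in this interval arrives in $(t-D_p,t+D_q)$. There are at most two such jobs. The number of epochs needed is thus at most
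$$2^q+2\sum_{p<q}2^p<3\cdot2^q,$$
and the deadline is met.

In case (b), every table executes the main sections on the processor of their level and the bursts according to the common $\varphi$. All other subjobs run on the witness processor. This scheduler is therefore semi-partitioned.

**Failure at speed $S$.** Take any assignment in case (a), or any partition in case (b). Some plan $q$ matches it. Suppose that all workers meet their deadlines under synchronous periodic arrivals.

By Lemma 2, the first job of $\omega_q$ has at least $2^qP_J/2$ ticks. By Lemma 6, it completes at most $2^{q+1}P_J/6=2^qP_J/3$ ticks by time $D_q$. It misses its deadline. ∎

### 6.2 Implicit Deadlines

The previous proof needs constrained deadlines to accommodate an enormous number of witnesses. With implicit deadlines, $Q$ witnesses must share the epochs, and each of them gains a factor $Q$ of slack. We remove this slack by adding observers. To keep $Q$ small enough, each plan selects only a few of the workers.

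**Theorem 4.** *For every sufficiently large $M$, there is an implicit-deadline sporadic task set with harmonic periods and the following properties. An online global scheduler meets all deadlines on $M$ unit-speed processors. No partitioned schedule on $M$ processors of speed $\frac{M^{1/4}}{2000\ln M}$ meets all deadlines of the synchronous periodic arrival sequence.*

*Proof.* Set
$$S=\left\lfloor\frac{M^{1/4}}{250\ln M}\right\rfloor,\qquad L=\lceil160S\ln(6S)\rceil,\qquad k=8S+8,$$
$$n=32L^2,\qquad c=\left\lfloor\frac{M}{4L}\right\rfloor,\qquad H=\left\lfloor\frac M4\right\rfloor.$$
Then (1) holds. Since $\ln(6S)\le\frac14\ln M$, we have $L\le M^{1/4}/6$ for large $M$. Moreover, $c\ge M/(8L)$, $M_0\le M$, and $S/4$ is at least the speed in the theorem.

**Plans.** On each level, choose an ordered list of $8L$ disjoint groups, each an ordered list of $x$ workers. This selects $8Lx=n/2$ workers. Let $\varphi(\tau,r)$ be the index of $\tau$ in its group. Then $\ell(g,r)=1$, and (2) holds.

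We use all plans of this form. A level has $nc\le8LM\le M^2$ workers, so the number $Q$ of plans satisfies
$$\ln Q\le\frac{nL}{2}\ln(nc)\le32L^3\ln M\le\frac{4}{27}M^{3/4}\ln M .$$
On the other hand, $H\ge M/5$ gives $\gamma H\ge\frac{5}{16}M^{3/4}\ln M$. Hence,
$$Qe^{-\gamma H}\le1.\tag{4}$$

**Every partition is matched.** On each level, choose the groups one after another. Call a type *used* if it occurs in an earlier group. Before each choice, fewer than $n/2$ types are used. The unused types thus have at least $nc/2\ge2LM=xM$ workers, and some processor holds $x$ of them. These form the next group.

Each group lies on one processor, and different groups have no type in common. This gives (A1) and (A2).

**The task set.** For each plan, add a witness whose job is one copy of the script, with $D=T=QP_J$. The periods are harmonic.

At speed $4$, the scheduler of Lemma 3 cycles through the $Q$ plans. Between the arrival and the deadline of a witness job, there are at least $2Q-1\ge Q$ whole epochs. One of them uses its plan, so all deadlines are met.

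At speed $S$, take any partition and a plan that matches it. Suppose that all workers and observers meet their deadlines under synchronous periodic arrivals. The first job of the plan's witness has at least $P_J/2$ ticks. By Lemma 6 and (4), it completes at most $\frac16QP_Je^{-\gamma H}\le P_J/6$ of them by its deadline. ∎

### 6.3 Remarks: Size of the Task Sets

The task sets in Theorems 3 and 4 are at least exponentially large in $M$. If the failure is to occur under synchronous periodic arrivals, a polynomial gap does require exponentially many subjobs per hyperperiod.

**Theorem 5.** *Suppose that the synchronous periodic arrival sequence has a feasible global schedule on $M$ unit-speed processors, and that its jobs have $K$ subjobs in total per hyperperiod. If $s\ge1$ and $2KM(e/s)^s<1$, this arrival sequence has a feasible partitioned schedule on $M$ processors of speed $s$.*

*Proof.* Cut one hyperperiod at every start and completion of a subjob. Fewer than $2K$ pieces contain work. In such a piece, each task $\tau$ executes at most one subjob, for a fraction $y_\tau\le1$ of the time, and $\sum_\tau y_\tau\le M$.

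Under a uniformly random partition, the sum of the $y_\tau$ on one processor has mean at most $1$. By the Chernoff bound, it exceeds $s$ with probability at most $(e/s)^s$. By the union bound, some partition keeps all these sums at most $s$.

Each processor can then perform its work of each piece within that piece. No span grows, so the schedule is feasible. It is repeated in every hyperperiod. ∎

## 7 Conclusion

We have compared the best preemptive schedules of the three multiprocessor paradigms for tasks with arbitrarily many non-nested critical sections. The findings are as follows:

- For frame-based tasks, partitioning costs exactly a factor $\beta(M)$ in the worst case, and a derandomized random partition attains this bound.
- For constrained-deadline sporadic tasks, fixing the processors of tasks or of individual sections can cost a factor $\Omega(M/\log M)$. No locking protocol that respects the assignment avoids this loss. In particular, the constant speedup factors of ROP scheduling cannot be extended to this model.
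- For implicit deadlines, the cost of partitioning is still polynomial in $M$.

These are worst-case results for very large task sets, and they do not settle the case of few critical sections per task. It also remains open whether the logarithmic factor in Theorem 3 is necessary, and what the correct exponent is for implicit deadlines.
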